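# Embeddings of Edit Distance into Arbitrary Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the dimension of a normed space must be for it to contain $\{0,1\}^d$, under edit distance, with distortion $\alpha$. There is an absolute constant $c_0>0$ such that every normed space of dimension at most $2^{2^{c_0\sqrt{\log d\log\log d}}}$ requires distortion $2^{\Omega(\sqrt{\log d\log\log d})}$. Among all these spaces, the Ostrovsky–Rabani embedding into $\ell_1$ is therefore optimal up to the constant in the exponent. In contrast, for every fixed $\epsilon>0$ we construct a norm of dimension $2^{d^\epsilon}$ that achieves distortion $(\log d)^{O(1/\epsilon)}$. Both results belong to one trade-off: for fixed $\delta>0$ and $2^{(\log d)^\delta}\le\alpha\le 2^{c_0\sqrt{\log d\log\log d}}$, the least dimension is $\exp\left(d^{\Theta(\log\log d/\log\alpha)}\right)$.

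## 1 Introduction

A map from a metric space into a normed space has *distortion* at most $\alpha$ if, after rescaling, it contracts no distance and expands none by more than $\alpha$. Every finite metric is isometric to a subset of some normed space, so the question is how many dimensions are needed. Linial, London, and Rabinovich [8] used this number, minimized over all norms, to measure the complexity of a metric. We study it for the *edit distance* $\mathrm{ed}(x,y)$, the least number of insertions, deletions, and substitutions that turn $x$ into $y$. Let $\dim_\alpha(d)$ be the least dimension of a normed space into which $(\{0,1\}^d,\mathrm{ed})$ embeds with distortion at most $\alpha$.

Most earlier work fixes the host to be $\ell_1$. Ostrovsky and Rabani [13] achieved distortion $2^{O(\sqrt{\log d\log\log d})}$ with $O(d^2)$ coordinates. Khot and Naor [6] and Krauthgamer and Rabani [7] proved lower bounds of nearly $\sqrt{\log d}$ and $\Omega(\log d)$. Recent preprints by OpenAI [11, 12] show that the exponent in [13] has the right order.

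A barrier for $\ell_1$ need not be a barrier for other hosts. Edit distance on permutations needs nearly logarithmic distortion in $\ell_1$, yet Andoni, Indyk, and Krauthgamer [1] embedded it with constant distortion into a low-dimensional iterated product space. One could hope that a well chosen norm does the same for all strings. The arguments of [11, 12] leave this open, because they decompose the host metric into cuts. For general norms, Matoušek's theorem on arbitrary metrics [9] gives $\dim_\alpha(d)\le 2^{O(d/\alpha)}\mathrm{poly}(d)$. We know of no earlier lower bound on $\dim_\alpha(d)$ that is superpolynomial in $d$.

We prove two bounds. For $(\log d)^{16}\le\alpha\le d$, Theorem 9 gives

$$\log\log\dim_\alpha(d)=O\left(\frac{\log d\,\log\log d}{\log\alpha}\right).$$

For $1\le\alpha\le 2^{c_0\sqrt{\log d\log\log d}}$, Corollary 16 gives

$$\log\log\dim_\alpha(d)=\Omega\left(\frac{\log d}{\log(\alpha\log d)}\cdot\log\left(2+\frac{\log\alpha}{\log\log d}\right)\right).$$

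In their common range the bounds match whenever $\log\alpha\ge(\log d)^{\Omega(1)}$. The second shows that no norm of polynomial or quasi-polynomial dimension improves the order of the exponent in [13]. The first shows that polylogarithmic distortion, which $\ell_1$ cannot achieve in any dimension, is possible in dimension $2^{d^\epsilon}$. We do not claim that this norm can be evaluated efficiently. For polylogarithmic distortion a gap remains between $2^{d^\epsilon}$ and $2^{d^{\Omega(1/\log\log d)}}$.

The embedding starts from the tree distance and the non-uniform sampling of Andoni, Krauthgamer, and Onak [2], organized by magnitudes as in Indyk and Woodruff [4]. We add two things. First, we smooth the estimator so that its expectation is Lipschitz under a single edit. Second, we evaluate it with little communication at every distance scale, by applying min-wise hashing [3] to the multisets of shifts used in [13]. Together these give a low-dimensional space of Lipschitz functions that separates all pairs of strings.

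The lower bound uses a variant of the words in [11, 12]. The rows with distinct prime periods, the counting of active nodes of a character, and the delimiter code come from those papers. Our addition is a cheap random perturbation that cancels the relevant sparse characters *exactly*. What survives is exponentially small, so we can afford to replace an arbitrary norm by a Euclidean one. Spectral obstructions to low-dimensional norms appear in Naor's work on expanders [10].

## 2 Preliminaries

Logarithms are to base 2. Throughout, $L=\log d$ and $d$ exceeds a sufficiently large absolute constant. We use three standard facts.

**Fact 1** (John [5]). On every $k$-dimensional normed space there is a Euclidean norm with $|u|\le\|u\|\le\sqrt k\,|u|$ for all $u$.

**Fact 2** (Bernstein's inequality). Let $Y$ be the sum of a $[0,w]$-valued function over a Poisson process of finite intensity. For $0<\eta\le1$ and $t>0$,
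$$\Pr[|Y-\mathrm EY|>\eta(\mathrm EY+t)]\le2e^{-\eta^2t/3w}.$$

**Fact 3** ([3]). If two $n$-element sets share at least $n-t$ elements, then their first elements in a common uniformly random order differ with probability at most $2t/n$.

The remaining notation is used through Section 4. We prefix every string with a $0$, which preserves edit distance. Positions are then indexed by $\mathbb Z_N$, where $N=d+1$, and $|p-q|$ is the cyclic distance. A *table* is a function $T:\mathbb Z_N\to[0,\infty)$. Put $P=2L^2$ and define the soft minimum

$$\mathcal MT(p)=\Big(\sum_{q}\big(T(q)+|p-q|\big)^{-P}\Big)^{-1/P},$$

with value $0$ if $T(p)=0$.

**Fact 4.** Let $\mu=\min_q(T(q)+|p-q|)$. Then $N^{-1/P}\mu\le\mathcal MT(p)\le\mu$. If $\mu>0$, then
$$\frac{\partial\,\mathcal MT(p)}{\partial\,T(q)}=\left(\frac{\mathcal MT(p)}{T(q)+|p-q|}\right)^{P+1},$$
and these derivatives sum to at most $1$. Consequently $\mathcal M$ is monotone, $\mathcal M(\lambda T+w)\le\lambda\mathcal MT+w$ for $\lambda\ge1$ and $w\ge0$, and $\mathcal MT$ is $1$-Lipschitz in $p$.

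Fix an integer $b\in[2,d]$. Let $n_k=b^k$, and let $h$ be least with $n_h\ge N$. Then $h\le L+1$, $n_h\le d^2$, and $N^{h/P}\le2$. For $k\ge1$ let $\kappa_k(a)=n_k^{-1}(1-1/n_k)^a$, a probability distribution on the integers $a\ge0$. For strings $x,z$ define

$$D_0(i,p)=\mathbf 1[z_i\ne x_p],\qquad S_k(i,\cdot)=\mathcal MD_k(i,\cdot),$$
$$D_k(i,p)=b\sum_{a\ge0}\kappa_k(a)\,S_{k-1}(i+a,p+a).$$

This is a smooth form of the tree distance of [2]. It compares about $n_k$ symbols of $z$, starting at $i$, with those of $x$ starting at $p$.

**Fact 5.** We have $0\le S_k\le D_k\le n_k$ and $|S_k(i+1,p)-S_k(i,p)|\le2$. For integers $0\le j\le n_k/2$ we have $D_k(i+j,p+j)\le2D_k(i,p)$.

The first claim follows by induction. The others are trivial for $k=0$. For $k\ge1$ they follow from Fact 4 and the identity
$$D_k(i,p)=S_{k-1}(i,p)/n_{k-1}+(1-1/n_k)D_k(i+1,p+1),$$
which in particular gives $|D_k(i,p)-D_k(i+1,p+1)|\le1$.

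**Lemma 6.** $\mathrm{ed}(x,z)=O(D_h(0,0))$. If $x=z$ then $D_h(0,0)=0$.

*Proof:* If $x=z$, then $D_k(i,i)=0$ for all $k$ and $i$, by induction.

For the first claim we build a random tree. For each $k<h$, make each non-negative integer a node of level $k$ independently with probability $1/n_k$. The parent of a node $i$ of level $k<h-1$ is the largest node of level $k+1$ that is at most $i$, if there is one. Add a root of level $h$ at $0$, whose children are the nodes of level $h-1$ in $[0,5N)$. A node $i$ of level $1\le k<h$ has $i+a$ as a child with probability $b\kappa_k(a)$. For the root this probability is at most $4^5b\kappa_h(a)$.

Give the root the *target* $0$. Suppose that a node $i$ of level $k$ has target $p$. Give its child $i+a$ a target $q$ that minimizes $D_{k-1}(i+a,q)+|p+a-q|$, and charge $|p+a-q|$ to the edge. Also charge $D_0(i,q)$ to each leaf $i$ with target $q$. By Fact 4 and induction, the expected charge in the subtree of a node $i$ of level $k<h$ with target $p$ is at most $N^{k/P}D_k(i,p)$. The expected total is thus at most $2^{11}D_h(0,0)$.

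Going up from the leaf $4N$, the expected total movement to the left is at most $n_1+\dots+n_{h-1}<2N$. So with probability at least $1/2$ this leaf descends from the root, and then so do all leaves in $[4N,5N)$. Fix such an outcome with total charge $E\le2^{12}D_h(0,0)$.

Let $s(i)\in\mathbb Z_N$ be the target of leaf $i$ minus $i$. The leaves below any node form an interval, so a walk from the root through the leaves $4N,\dots,5N-1$ uses each edge at most twice. Hence $|s(4N)|+\sum_i|s(i+1)-s(i)|\le2E$. The string $(x_{i+s(i)})_{4N\le i<5N}$ differs from $z$ in at most $E$ places. It arises from $x$ by at most $2E$ unit shifts of a suffix, and each shift costs two edits. Therefore $\mathrm{ed}(x,z)\le5E$. □

A *move* deletes one symbol and inserts one symbol. Strings of equal length at edit distance $t$ are joined by at most $t$ moves. Let $z,z'$ differ by a move. After exchanging them if necessary, the move deletes position $g$ and inserts at position $g'$, where $1\le g'\le g\le d$.

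For integers $i\not\equiv g\pmod N$, put $\pi(i)=i+1$ if $i\bmod N\in[g',g)$, and $\pi(i)=i$ otherwise. Then $\pi$ is increasing, $\pi(0)=0$, and $z'_{\pi(i)}=z_i$. Let $r(i)$ be the least $r\ge0$ such that $i+r$ is congruent to $g$ or $g'$. Put $\rho_k(i)=(1-1/n_k)^{r(i)}$, so that $\sum_{i\in\mathbb Z_N}\rho_k(i)\le2n_k$.

**Lemma 7.** Let $1\le k\le h$, $i\not\equiv g$, and $0\le j\le n_k/2$. Call $(a,a')$ *aligned* if $i+a+j\not\equiv g$ and $\pi(i+a+j)=\pi(i)+a'+j$. Aligned pairs satisfy $|a-a'|\le1$. There is a coupling of $a,a'\sim\kappa_k$ with

$$\Pr[\text{not aligned}]=O(b\rho_k(i)/n_k),\qquad \Pr[\text{aligned and }a\ne a']\le2\rho_k(i).$$

*Proof:* Where it is defined, the map $a\mapsto a^*=\pi(i+a+j)-\pi(i)-j$ is injective and changes $a$ by at most $1$. Put mass $\min\{\kappa_k(a),\kappa_k(a^*)\}$ on $(a,a^*)$, where $\kappa_k(-1)=0$, and complete the coupling arbitrarily.

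If $a+j<r(i)$ then $a^*=a$. The other values of $a$ have total mass at most $2\rho_k(i)$, and each has mass at most $2\rho_k(i)/n_k$. Each of them loses at most a $1/n_k$ fraction of its mass, unless $a=0$ or $i+a+j\equiv g$. The values of the last kind form a progression with difference $N$. Their total mass is at most $(2\rho_k(i)/n_k)(1+n_k/N)$, and $n_k/N\le b$. □

For $u:\mathbb Z_N\to[0,\infty)$ put $A_ku(i)=b\sum_a\kappa_k(a)u(i+a)$. Every residue class has $\kappa_h$-mass at most $1/n_h+1/N$. Hence

$$\sum_iA_ku(i)=b\sum_iu(i),\qquad A_hu(0)\le\frac{2b}N\sum_iu(i).\tag{1}$$

Let $D'_k$ be defined from $x$ and $z'$. Put $\lambda_k(i)=\max_p|D_k(i,p)-D'_k(\pi(i),p)|$ for $i\not\equiv g$, and $\lambda_k(g)=0$.

**Lemma 8.** $\sum_i\lambda_k(i)=O(kbn_k)$ for $k\le h$.

*Proof:* We have $\lambda_0=0$. For $k\ge1$, couple the offsets by Lemma 7 with $j=0$. For an aligned pair, the two soft minima differ by at most $\lambda_{k-1}(i+a)+|a-a'|$, by Fact 4. For any pair they differ by at most $n_{k-1}$. So $\lambda_k\le A_k\lambda_{k-1}+O(b\rho_k)$. Sum over $i$ and apply (1). □

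## 3 The Embedding

This section proves the upper bound, except for one lemma that is proved in Section 4.

**Theorem 9.** For every integer $b\in[2,d]$, the space $(\{0,1\}^d,\mathrm{ed})$ embeds with distortion $O(b^2L^7)$ into a normed space of dimension $\exp\big(L^{O(L/\log b)}\big)$. In particular, for $L^{16}\le\alpha\le d$,
$$\log\log\dim_\alpha(d)=O(L\log L/\log\alpha).$$

Informally, for each string $x$ and each scale $c$ we build a Lipschitz function of $z$ that is near $0$ at $x$ and is of order $c$ far from $x$. It is the expectation of a truncated sampling estimate of $D_h(0,0)$. A party holding $x$ and a party holding $z$ can compute the estimate with little communication. All these functions are therefore close to one low-dimensional space, whose dual is our host. The delicate point is the Lipschitz constant. The recursion has $h$ levels, so we allow ourselves a factor of only $1+1/h$ per level.

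Let $\psi(v)=\max\{0,1-|1+\log v|\}$ for $v>0$, and $\psi(v)=0$ for $v\le0$. A *cap* is a number $c=2^j$ with $j\in\mathbb Z$. For $v>0$ we have $\sum_c\psi(v/c)=1$, where $c$ ranges over all caps. Put $\chi_c(s)=\int_0^s\psi(v/c)\,dv$. This function is non-decreasing and $1$-Lipschitz. It vanishes for $s\le c/4$, and equals $c/(4\ln2)\in[c/3,c]$ for $s\ge c$. Also $\sum_c\chi_c(s)=s$ for $s\ge0$.

Put $\eta=L^{-5}$ and $R=L^{15}$. We define a random tree in which every node has a *type* $(k,c)$, where $c\le4n_k$ is a cap, and a *position* in $\mathbb Z_N$. Nodes with $k=0$ are leaves. Let $v$ have type $(k,c)$ with $k\ge1$, and position $i$. Its children are drawn as follows, all choices being independent.

1. For each cap $c'\in[\eta c/b,\,4n_{k-1}]$, the number of children of type $(k-1,c')$ is Poisson with mean $bRc'/c$.
2. A child $u$ with cap $c_u$ gets an *offset* $a_u\sim\kappa_k$ and a *jitter* $j_u$, uniform on the integers in $[0,\eta c_u]$.
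3. The position of $u$ is $i+a_u+j_u$.

A leaf at position $i$ has the table $T(p)=\mathbf 1[z_i\ne x_p]$. An internal node $v$ with cap $c$ has the table

$$T_v(p)=\sum_{u\text{ child of }v}\frac{c}{Rc_u}\,\chi_{c_u}\big(\mathcal MT_u(p+a_u)\big).\tag{2}$$

The jitters do not appear in (2). They only determine which symbols of $z$ are read. For a cap $c\in[1,n_h]$, take a root of type $(h,c)$ at position $0$ and define

$$f_{x,c}(z)=\mathrm E\,\chi_c(T_{\rm root}(0)).$$

We consider only types that can occur in these trees. Their caps lie between $(\eta/b)^h=2^{-O(L\log L)}$ and $4d^2$. So there are at most $L^2$ caps, a node has at most $2^{L^2}$ children in expectation, and a subtree has at most $2^{2L^3}$ nodes in expectation.

Put $\delta_k=100k\eta$. A node $v$ of type $(k,c)$ at position $i$ is *accurate* if for all $p$,

$$e^{-\delta_k}D_k(i,p)-4\eta c\le T_v(p)\le e^{\delta_k}D_k(i,p)+4\eta c.$$

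**Lemma 10.** A node of given type and position is accurate with probability at least $1-2^{-L^4}$.

*Proof:* Leaves are accurate. Let $v$ be internal, fix $p$, and put $s_u=S_{k-1}(i+a_u,p+a_u)$. If the child $u$ is accurate, Facts 4 and 5 give

$$e^{-\delta_{k-1}}s_u-7\eta c_u\le\mathcal MT_u(p+a_u)\le e^{\delta_{k-1}}s_u+7\eta c_u.$$

For $s\ge0$ we have $\chi_{c'}(s+7\eta c')\le\chi_{c'}(e^{60\eta}s)$, since the left side vanishes unless $s\ge c'/8$. Similarly $\chi_{c'}(s-7\eta c')\ge\chi_{c'}(e^{-60\eta}s)$, since the right side vanishes unless $s\ge c'/4$. So if all children are accurate, then $T_v(p)$ lies between the two sums

$$Y_\pm=\sum_u\frac c{Rc_u}\chi_{c_u}\big(e^{\pm\delta'}s_u\big),\qquad\delta'=\delta_{k-1}+60\eta.$$

These are Poisson sums with terms in $[0,c/R]$. We have $\mathrm EY_+\le e^{\delta'}D_k(i,p)$. We also have $\mathrm EY_-\ge e^{-\delta'}D_k(i,p)-2\eta c$, because the omitted small caps sum to at most $2\eta c/b$ and the omitted large caps contribute nothing.

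Apply Fact 2 with $t=c$ to both sums and every $p$. The probability that $v$ is inaccurate while all its children are accurate is at most $4Ne^{-L^5/3}$. Multiplying by the expected size of the subtree proves the lemma. □

**Lemma 11.** $|f_{x,c}(z)-f_{x,c}(z')|=O(b^2L^7)\cdot\mathrm{ed}(z,z')$ for all $z,z'$.

*Proof:* We may assume that $z,z'$ differ by one move. We couple a tree for $z$ at a position $i\not\equiv g$ with a tree of the same type for $z'$ at $\pi(i)$. Give the two roots the same children, with the same caps and jitters. Couple the offsets of each child by Lemma 7. If they are aligned, couple the two subtrees recursively, and otherwise draw them independently.

Let $\Delta_k(i)$ be the maximum of $\mathrm E|T(p)-T'(p)|$ for the two roots, over all $p$ and all types of level $k$. Put $\Delta_k(g)=0$, and note that $\Delta_0=0$. We claim that

$$\Delta_k\le\Big(1+\frac1h\Big)A_k\Delta_{k-1}+\frac4\eta A_k\lambda_{k-1}+O(bL^2\rho_k)+\frac1N.\tag{3}$$

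Fix $i$ and $p$. By (2),

$$\mathrm E|T(p)-T'(p)|\le b\sum_{c'}\mathrm E\,\big|\chi_{c'}(\mathcal MT_u(p+a))-\chi_{c'}(\mathcal MT'_u(p+a'))\big|,$$

where $u$ denotes one child of cap $c'$, with offsets $a,a'$ and jitter $j$. Each difference is at most $c'$, and the caps sum to at most $8n_{k-1}$. Put $m=a+j$. Since $j\le4\eta n_{k-1}$, each value of $m$ has probability at most $(1+O(\eta))\kappa_k(m)$, whatever the cap.

We first account for four error terms.

1. Pairs that are not aligned contribute $O(b\rho_k(i))$, by Lemma 7.
2. For aligned pairs, replacing $a'$ by $a$ in the last display costs $O(bL^2\rho_k(i))$.
3. Inaccuracy of either copy of $u$ contributes at most $1/N$, by Lemma 10.
4. For given $m$, the caps with $\eta c'<\lambda_{k-1}(i+m)$ sum to at most $2\lambda_{k-1}(i+m)/\eta$. They contribute at most $(4/\eta)A_k\lambda_{k-1}(i)$.

In the remaining case write $D=D_{k-1}(i+m,\cdot)$ and $\delta=\delta_h$. Every table $U$ on the segment from $T_u$ to $T'_u$ satisfies
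$$e^{-\delta}D-6\eta c'\le U\le e^\delta D+6\eta c'.$$

Suppose that $\psi(\mathcal MU(p+a)/c')\ne0$. Then every quantity $U(q)+|p+a-q|$ is at least $c'/4$, so it is within a factor $e^{O(\delta)}$ of $D(q)+|p+a-q|$. This has two consequences. First, $\mathcal MU(p+a)$ is within a factor $e^{O(\delta)}$ of $\mathcal MD(p+a)$. As $j\le\eta c'$, it is also within such a factor of $s_m=S_{k-1}(i+m,p+m)$. Second, by Fact 4, its partial derivatives are at most $e^{O(P\delta)}\gamma(q)$, where $\gamma(q)$ are the partial derivatives of $\mathcal MD(p+a)$. (Take $\gamma=0$ if $\mathcal MD(p+a)=0$.)

Let $\psi^+(v)$ be the maximum of $\psi$ over arguments within that factor $e^{O(\delta)}$ of $v$. Integrating along the segment gives

$$\big|\chi_{c'}(\mathcal MT_u(p+a))-\chi_{c'}(\mathcal MT'_u(p+a))\big|\le e^{O(P\delta)}\psi^+(s_m/c')\sum_q\gamma(q)\,|T_u(q)-T'_u(q)|.$$

The weights $\gamma(q)$ sum to at most $1$ and do not depend on the random subtrees. So, given the cap, offsets, and jitter, the last sum has expectation at most $\Delta_{k-1}(i+m)$. Moreover $s_m$ does not depend on $c'$, and $\sum_{c'}\psi^+(s_m/c')\le1+O(\delta)$. The remaining case thus contributes at most $e^{O(P\delta)}A_k\Delta_{k-1}(i)$. Since $P\delta=O(L^{-2})$ and $h\le L+1$, this proves (3).

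Sum (3) over $i$, using (1) and Lemma 8:
$$\sum_i\Delta_k(i)\le(1+1/h)\,b\sum_i\Delta_{k-1}(i)+O(bhn_k/\eta).$$
Hence $\sum_i\Delta_k(i)=O(bh^2n_k/\eta)$ for $k\le h$. Now apply (3) with $k=h$ at $i=0$. By the second part of (1) and $n_{h-1}<N$, we get $\Delta_h(0)=O(b^2h^2/\eta)=O(b^2L^7)$. This suffices, because $\pi(0)=0$ and $\chi_c$ is $1$-Lipschitz. □

**Lemma 12.** For every cap $c\in[1,n_h]$ there is a public-coin protocol with the following property. Alice holds $x$, Bob holds $z$, they exchange at most $B=6L^{23(h+1)}$ bits, and Alice outputs a number in $[0,c]$ whose expectation is within $1/2$ of $f_{x,c}(z)$.

*Proof of Theorem 9.* We use the standard passage from communication to approximate rank. Fix $c$ and the coins in Lemma 12. The inputs that produce a given transcript form a rectangle. So for every $x$, Alice's output, as a function of $z$, is a linear combination of the indicators of Bob's sides of these rectangles. There are at most $2^{B+1}$ such indicators.

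Average the outputs over $d^6$ independent choices of coins. Since $c\le d^2$, Hoeffding's inequality and a union bound over the $4^d$ inputs show that some choice gives averages $\tilde f_{x,c}$ with $|\tilde f_{x,c}(z)-f_{x,c}(z)|\le1$ for all $x,z$.

Let $\mathcal F$ consist of all functions $\tilde f_{x,c}$ and the $d$ coordinate functions. Its span $V$ has dimension at most $d+(2L+1)d^62^{B+1}$. Give $V^*$ the norm $\|u\|=\max_{f\in\mathcal F}|u(f)|$, and let $\varphi(z)\in V^*$ be evaluation at $z$. Then

$$\|\varphi(x)-\varphi(z)\|=\max_{f\in\mathcal F}|f(x)-f(z)|.$$

For $x\ne z$ this is at least $1$, and it is $O(b^2L^7)\cdot\mathrm{ed}(x,z)$ by Lemma 11.

If $D_h(0,0)<100$, then $\mathrm{ed}(x,z)=O(1)$ by Lemma 6, and the lower bound $1$ suffices. Otherwise choose a cap with $2c\le D_h(0,0)<4c$. An accurate root has $T(0)\ge c$ on input $z$, and $T(0)\le4\eta c$ on input $x$. Lemma 10 gives $f_{x,c}(z)-f_{x,c}(x)\ge c/4$. Hence $\|\varphi(x)-\varphi(z)\|\ge c/4-2\ge c/8$, which is $\Omega(\mathrm{ed}(x,z))$ by Lemma 6.

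Finally, $h=O(L/\log b)$. For the last assertion take $b=\lfloor\alpha^{1/4}\rfloor$. □

## 4 Implementation by a Short Protocol

The tree may have very many leaves, so Bob cannot simply send their symbols. Instead he chooses the jitters by min-wise hashing. Most of his subtrees then either coincide with subtrees that Alice can produce from $x$, or are so far from $x$ that their contents do not matter.

*Proof of Lemma 12.* The public coins specify the tree, with its types and offsets but without jitters.

For a node $v$, a string $y$, and a position $i$, we define a *signature* $\sigma_v(y,i)$. At a leaf it is $y_i$. At an internal node it is a tuple with one entry for each child $u$, chosen from the list

$$\sigma_u(y,i+a_u+j),\qquad0\le j\le\eta c_u.\tag{4}$$

Tag each member of the list with the number of earlier members equal to it. Choose the member that comes first in a public, uniformly random order of all possible tagged signatures of $u$. These orders are independent for different $u$.

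The tagged members are distinct. So the chosen index $j_u$ is uniform and independent of all randomness below $u$, and the indices of different children are independent. Starting at the root with $y=z$ and $i=0$, Bob thus obtains jitters with the distribution of Section 3. The table $T_v$ is determined by $x$, the public tree, and Bob's signature at $v$.

Call a child $u$ *known* if Bob's signature at $u$ equals $\sigma_u(x,q)$ for some $q$. Let $I_v(p)$ be the set of children at which Bob's signature at $v$ differs from $\sigma_v(x,p)$. An unknown child belongs to $I_v(p)$ for every $p$.

Put $K_k=L^{23(k+1)}$ and $B_k=6K_k$. The parties *explore* the root. To explore a leaf, Bob sends its bit. To explore a node $v$ of level $k\ge1$, they proceed as follows. (We ignore the rounding of message lengths.)

1. Both replace the entries of their signatures at $v$ by public random fingerprints of $L^4$ bits. Bob now has one vector, and Alice has $N$ vectors, one for each $p$.
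2. In round $r=0,1,\dots$, Bob sends $L^5$ fresh random hash bits of his vector. Alice replies whether some vector that differs from one of hers in at most $r$ entries agrees with all hash bits so far. They stop at the first success.
3. From this vector Alice identifies the known children and their signatures. She names the at most $r$ other children, using $L^4$ bits for each, and these are explored recursively.

The call is *cut off* if it is about to exceed $B_k$ bits, recursive calls included. If $u$ is cut off, Alice uses the constant $\chi_{c_u}(c_u)$ in place of $\chi_{c_u}(\mathcal MT_u(\cdot))$ in (2). She outputs the resulting value of $\chi_c(T_{\rm root}(0))$, or $\chi_c(c)$ if the root is cut off.

With probability at least $1-2^{-L^3}$ the tree has at most $2^{3L^3}$ nodes. If it has more, Alice outputs $0$. Otherwise round $r$ has at most $2^{2L^4(r+1)}$ candidates. By a union bound, the probability of accepting a wrong candidate, or of a fingerprint collision between a signature of Bob and one of Alice, is then at most $2^{-L^3}$.

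It remains to analyze the ideal run, which has no hashing errors and no limit on the size of the tree. In that run, step 2 stops at $r=\min_p|I_v(p)|$. Let $\mathrm{cost}_v(i)\in[1,B_k]$ be the number of bits used to explore $v$ when its position is $i$. For every $p$, the cost before the cut-off at $v$ is at most

$$2L^5\cdot\mathbf 1[I_v(p)=\emptyset]+\sum_uY_u,\qquad Y_u=4L^5\cdot\mathbf 1[u\in I_v(p)]+\mathrm{cost}_u\cdot\mathbf 1[u\text{ unknown}].$$

We prove by induction that for a node of type $(k,c)$ and all fixed $i,p$,

$$\mathrm E\big[\mathrm{cost}_v(i)\cdot\mathbf 1[\sigma_v(z,i)\ne\sigma_v(x,p)]\big]\le K_kD_k(i,p)/c.\tag{5}$$

For leaves this holds because $c\le4$. For $k\ge1$ it follows from

$$\mathrm E\sum_uY_u\le K_kD_k(i,p)/c.\tag{6}$$

To prove (6), consider a child $u$ with cap $c'$ and offset $a$. Put $s=S_{k-1}(i+a,p+a)$. By Fact 4 there is a $q$ with $D_{k-1}(i+a,q)+|p+a-q|\le2s$. For $0\le j\le\eta c'$ put

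$$X_j=\mathrm{cost}_u(i+a+j)\cdot\mathbf 1[\sigma_u(z,i+a+j)\ne\sigma_u(x,q+j)].$$

By induction and Fact 5, $\mathrm EX_j\le4K_{k-1}s/c'$.

The lists (4) for $(z,i)$ and for $(x,p)$ have the same length, which is at least $\eta c'$. Compare both with the list of the $\sigma_u(x,q+j)$. As multisets, they share all but at most $2s+\sum_jX_j$ members. By Fact 3,

$$\Pr[u\in I_v(p)]\le(4/\eta+8K_{k-1})\,s/c'.$$

The second term of $Y_u$ is at most $X_{j_u}$, and $j_u$ is independent of the $X_j$. Altogether $\mathrm EY_u\le50L^5K_{k-1}s/c'$. Average over $a$, multiply by $bRc'/c$, and sum over at most $L^2$ caps. The result is at most $50L^{22}K_{k-1}D_k(i,p)/c$, which proves (6).

Suppose that $D_k(i,p)\le2c$ for some $p$. Then $\sum_uY_u$ is a Poisson sum with mean at most $2K_k$ and terms at most $2B_{k-1}$. By Fact 2, with $1$ in place of $\eta$ and $t=K_k$, it exceeds $5K_k$ with probability at most $2e^{-L^{23}/36}$. This bounds the probability that $v$ is cut off.

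Suppose instead that $D_k(i,p)>2c$ for all $p$. If $v$ is accurate, then $T_v\ge3c/2$ and $\mathcal MT_v\ge c$ everywhere. So the constant that Alice uses after a cut-off is the correct value.

Take a union bound over all nodes and positions, using Lemma 10. Alice outputs exactly $\chi_c(T_{\rm root}(0))$, except with probability at most $d^{-3}$. As $c\le d^2$, the lemma follows. □

## 5 The Lower Bound

Our lower bound constrains the map at only two distance thresholds. The notation of this section is independent of that of the embedding.

**Theorem 13.** There is a universal constant $c_1>0$ such that for every $2\le\alpha\le2^{c_1\sqrt{L\log L}}$ there is an integer $t\ge1$ with the following property. Let $X$ be a finite-dimensional normed space, and let $\varphi:\{0,1\}^d\to X$ satisfy

1. $\|\varphi(x)-\varphi(y)\|\le1$ whenever $\mathrm{ed}(x,y)\le t$;
2. $\|\varphi(x)-\varphi(y)\|\ge2+1/\alpha$ whenever $\mathrm{ed}(x,y)\ge\alpha t$.

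Then
$$\log\log\dim X\ge c_1\frac L{\log(\alpha L)}\log\Big(2+\frac{\log\alpha}{\log L}\Big).$$

We index a family of strings by a finite abelian group. One translation moves every string far. Certain random translations move every string only a little, and averaging over them almost erases the effect of the first one on any Euclidean-valued function.

Put

$$m=\lceil16L^2\rceil,\qquad q=2+\Big\lfloor\frac{\log\alpha}{\log L}\Big\rfloor,\qquad\tau=\lceil128\alpha L^2m^{3q}\rceil.$$

Let $h$ be the largest integer for which $n=(m\tau)^h$ is at most $d/8L$. By Lemma 18 (in the appendix), $h\ge1$. Thus $h\le L$, $\log\tau\le L$, and $n\ge4\alpha$.

Take the complete $m$-ary tree of height $h$, with root $o$. Assign to each node $v$ one of the first $m+1$ primes, denoted $p_v$, so that each node and its children get distinct primes. All these primes are at most $m^2$. Let $G=\prod_v\mathbb Z_{p_v}$, with standard generators $e_v$. For an internal node $v$ put $g_v=e_v+\sum_{u\text{ child of }v}e_u$.

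For $\theta\in G$ we define words $W_v(\theta)$. At a leaf, the word is a single letter, which records $v$ and the coordinates of $\theta$ at $v$ and at all its ancestors. If $v$ has children $u_1,\dots,u_m$, then $W_v(\theta)$ is the concatenation of the *rows*

$$W_{u_1}(\theta+rg_v)\,W_{u_2}(\theta+rg_v)\cdots W_{u_m}(\theta+rg_v),\qquad r=0,\dots,\tau-1.$$

We call the $m\tau$ subwords in this display *blocks*. The word $W_o(\theta)$ has length $n$, and there are at most $m^{3h+2}\le d^3m^2$ possible letters.

Give the letters binary names of a common length, and encode the name $a_1a_2\cdots$ as $110\,a_10\,a_20\cdots$. Each codeword has at most $8L$ bits. Let $x(\theta)\in\{0,1\}^d$ be the encoding of $W_o(\theta)$, padded with zeros.

**Lemma 14.** $\mathrm{ed}(x(\theta),x(\theta+e_o))\ge n/2$ for every $\theta\in G$.

*Proof:* Say that $\theta,\theta'$ are *separated at* $v$ if they agree at all proper descendants of $v$, and differ at $v$ or at one of its ancestors. Put $\beta_0=0$ and $\beta_j=(1+1/m)\beta_{j-1}+2L/m$. We claim that if $v$ has height $j$ and $\theta,\theta'$ are separated at $v$, then every common subsequence of $W_v(\theta)$ and $W_v(\theta')$ has length at most $\beta_j(m\tau)^j$.

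If $v$ is a leaf, or if the states differ at a proper ancestor of $v$, the words have no letter in common. Otherwise $\theta_v\ne\theta'_v$. Consider rows $r,r'$ of the two words. Call a child $u$ *exceptional* for these rows if $\theta+rg_v$ and $\theta'+r'g_v$ are not separated at $u$. The two states then agree at both $v$ and $u$, which forces $r\ne r'$ and $p_u\mid r-r'$. So each pair of rows has at most $\log\tau\le L$ exceptional children.

Fix a common subsequence, and *link* two blocks if it matches a letter of one to a letter of the other. Linked blocks belong to the same child. List the links in order. From one link to the next, either the block of the first word advances, or the row of the second word does. Hence there are at most $m\tau+\tau$ links. Similarly, at most $2\tau$ pairs of rows contain a link, so at most $2\tau L$ links are exceptional. By induction the subsequence has length at most

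$$\big((m+1)\tau\beta_{j-1}+2\tau L\big)(m\tau)^{j-1}=\beta_j(m\tau)^j.$$

This proves the claim. Note that $\beta_h\le(2Lh/m)e^{h/m}\le1/2$.

In the binary strings, $11$ occurs only at the start of a codeword. A script of $E$ edits leaves at least $n-E$ codewords intact, and these give a common subsequence of $W_o(\theta)$ and $W_o(\theta+e_o)$. So $n-E\le n/2$. □

A node $v$ is *active* for a character $\omega$ of $G$ if $\omega(e_v)\ne1$.

**Lemma 15.** There is a random element $\xi\in G$ with the following properties.

1. $\mathrm{ed}(x(\theta),x(\theta+\xi))\le n/8\alpha$ for all $\theta$ and all outcomes of $\xi$.
2. If $o$ is active for $\omega$ and fewer than $q^h$ leaves are active, then $\mathrm E\,\omega(\xi)=0$.

*Proof:* For each internal node $v$ and each set $J$ of $q-1$ of its children, let $U_{v,J}$ be uniform on the integers in $[0,\,p_v\prod_{u\in J}p_u)$. Choose these variables independently. Put $s_v=\sum_JU_{v,J}$, so that $s_v\le m^{3q}$, and put $\xi=\sum_vs_vg_v$.

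Adding $s_vg_v$ affects only the copies of $W_v$ inside $W_o$. In each copy it deletes the first $s_v$ rows and appends $s_v$ rows. For the nodes $v$ of any one depth, these copies partition $W_o$. So adding $\xi$ costs at most $2hm^{3q}n/\tau$ letter edits. Multiplying by $8L$ proves the first property.

Suppose that an active internal node $v$ has fewer than $q$ active children, and let $J$ contain them. Then $\omega(g_v)$ is a nonempty product of nontrivial roots of unity of distinct prime orders. So $\omega(g_v)\ne1$, and its order divides $p_v\prod_{u\in J}p_u$. Therefore $\mathrm E\,\omega(g_v)^{U_{v,J}}=0$, and $\mathrm E\,\omega(\xi)=0$ by independence. If there is no such node and $o$ is active, then at least $q^h$ leaves are active. □

*Proof of Theorem 13.* Put $t=2\lfloor n/4\alpha\rfloor$, so that $n/4\alpha\le t\le n/2\alpha$. Put $\epsilon=1/(256\alpha^2L)$. Let $\zeta\in G$ be independent of $\xi$ and zero at the internal nodes. Independently at each leaf, let it be uniform with probability $\epsilon$ and zero otherwise. Define

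$$\Phi(\theta)=\varphi(x(\theta)),\qquad\Psi(\theta)=\mathrm E\,\Phi(\theta+\xi+\zeta).$$

Let $H$ be the Hamming distance between $x(\theta+\xi)$ and $x(\theta+\xi+\zeta)$. Then $\mathrm EH\le8\epsilon Ln$. We can go from $x(\theta)$ to $x(\theta+\xi+\zeta)$ inside $\{0,1\}^d$ in at most $1+2H/t$ steps of edit distance at most $t$. The first step adds $\xi$ and makes up to $t/2$ of the substitutions, and each later step makes up to $t$ more. Hence

$$\|\Phi(\theta)-\Psi(\theta)\|\le1+2\,\mathrm EH/t\le1+1/4\alpha.$$

Together with Lemma 14 and the second hypothesis, this gives

$$\|\Psi(\theta+e_o)-\Psi(\theta)\|\ge1/2\alpha\qquad\text{for all }\theta.\tag{7}$$

Let $k=\dim X$, and let $|\cdot|$ be the Euclidean norm of Fact 1. Translate $\varphi$ so that it vanishes at some string. Any two strings are joined by $d$ substitutions, so $|\Phi|\le\|\Phi\|\le d$.

The Fourier coefficient of $\Psi(\cdot+e_o)-\Psi$ at $\omega$ is that of $\Phi$ multiplied by

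$$(\omega(e_o)-1)\cdot\mathrm E\,\omega(\xi)\cdot(1-\epsilon)^{\#\{\text{active leaves}\}}.$$

By Lemma 15, this factor has modulus at most $2e^{-\epsilon q^h}$ for every $\omega$. Inequality (7), Fact 1, and Parseval's identity now give

$$\frac1{4\alpha^2}\le k\cdot\mathrm E_\theta|\Psi(\theta+e_o)-\Psi(\theta)|^2\le4kd^2e^{-2\epsilon q^h}.$$

Thus $\ln k\ge q^h/(128\alpha^2L)-2\ln(4\alpha d)$. By Lemma 18 the right side is at least $q^{h/2}$, and $h=\Omega(L/\log(\alpha L))$. The theorem follows. □

**Corollary 16.** There is a universal constant $c_0>0$ such that for $1\le\alpha\le2^{c_0\sqrt{L\log L}}$,
$$\log\log\dim_\alpha(d)=\Omega\left(\frac L{\log(\alpha L)}\log\Big(2+\frac{\log\alpha}{\log L}\Big)\right).$$
If also $\alpha\ge2^{L^\delta}$ for a fixed $\delta>0$, and $d$ is large in terms of $\delta$, then $\log\log\dim_\alpha(d)=\Theta(L\log L/\log\alpha)$, with constants depending on $\delta$.

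*Proof:* Let $t$ be given by Theorem 13 for the parameter $3\alpha$. Scale an embedding of distortion $\alpha$ so that $\mathrm{ed}(x,y)/\alpha t\le\|\varphi(x)-\varphi(y)\|\le\mathrm{ed}(x,y)/t$. It then satisfies both hypotheses of that theorem. The matching upper bound is Theorem 9. □

**Corollary 17.** There are universal constants $C,c_0>0$ such that, for every integer $k$ with $Cd^2\le k\le2^{2^{c_0\sqrt{L\log L}}}$, the least distortion of $(\{0,1\}^d,\mathrm{ed})$ over all $k$-dimensional normed spaces is $2^{\Theta(\sqrt{L\log L})}$.

*Proof:* For the lower bound, apply Corollary 16 with $\alpha=2^{c_0\sqrt{L\log L}}$. It gives $\log\log\dim_\alpha(d)=\Omega(\sqrt{L\log L}/c_0)$, which exceeds $c_0\sqrt{L\log L}$ if $c_0$ is small enough.

For the upper bound we use [13, Theorem 10]. For each $\delta>0$ it gives a random map into $\ell_1^{O(d\log(d/\delta))}$ that preserves any given distance within a factor $2^{O(\sqrt{L\log L})}$ with probability at least $1-\delta$. Take $\delta=4^{-d}$ and a union bound over all pairs. □

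## Appendix

**Lemma 18.** Let $m,q,\tau,h$ be as in Section 5, and let $2\le\alpha\le2^{c_1\sqrt{L\log L}}$ for a sufficiently small universal constant $c_1$. Then $h\ge c_2L/\log(\alpha L)\ge1$ for a universal constant $c_2>0$, and $q^{h/2}\ge(\alpha L)^3$.

*Proof:* Since $q\log m=O(\log L+\log\alpha)$, we have $\log(m\tau)=O(\log(\alpha L))$. For $c_1\le1$ this is $o(L)$. The first assertion follows, with $c_2$ independent of $c_1$.

The second assertion says that $h\log q\ge6\log(\alpha L)$. If $\log\alpha\le L^{1/3}$, the left side is $\Omega(L^{2/3})$ and the right side is $O(L^{1/3})$. Otherwise $\log q\ge\frac14\log L$ and $\log(\alpha L)\le2\log\alpha$, so

$$h\log q\ge\frac{c_2L\log L}{8\log\alpha}\ge\frac{c_2}{8c_1^2}\log\alpha\ge12\log\alpha\ge6\log(\alpha L)$$

as soon as $c_1^2\le c_2/96$. □
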